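\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{asmp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\vpi}{{\bm{\pi}}}
\newcommand{\tpi}{{\widetilde{\bm{\pi}}}}
\newcommand{\va}{{\bm{a}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\regret}{\mathsf{Regret}}
\newcommand{\name}{\textsf{VMG}}

\title{Value-Incentivized Exploration in Markov Games:\\ A Short Proof with the Correct Horizon Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

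\begin{document}
\maketitle

\begin{abstract}
An equilibrium of an unknown Markov game can be learned without exploration bonuses, by tilting the maximum likelihood estimate toward models with large best-response values. Yang, Dai, Xiao and Chi (2025) introduced such an algorithm, \name. Their main theorem states a regret of $\tO(d\sqrt{H^3T})$ over $T$ rounds in linear mixture games of dimension $d$ and horizon $H$. We show that this statement is false in its dependence on $H$, and we give a short, self-contained proof of the corrected theorem. The regret is $\tO(dH^{5/2}\sqrt T)$ with the original regularization coefficient and $\tO(dH^2\sqrt T)$ after retuning it. Six-state examples show that both powers of $H$ are exact. The proof rests on one elementary lemma about seminorms. It uses no covering argument, and the retuned bound is independent of the numbers of states and players. The same lemma gives the $\tO(d\sqrt T)$ guarantee for matrix games.
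\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In online multi-agent reinforcement learning, the players must gather the data from which they learn an equilibrium. Most algorithms with guarantees steer this process with confidence bounds, which have to be designed anew for each model class. An older idea of \citet{kumar1982} is to add a multiple of the value to the log-likelihood, so that the estimate itself is optimistic.

\citet{yang2025} brought this idea to general-sum Markov games with the algorithm \name.\footnote{All references to statements and proofs in that paper are to its arXiv version.} The algorithm takes a few lines to state. Its analysis for matrix and episodic games uses nine lemmas, five of them imported. It involves $\epsilon$-nets, two martingale concentration inequalities, features built from value functions, and a truncated potential argument. This leads us to ask:
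\begin{center}
\emph{How little is needed to analyze \name, and what regret does it actually achieve?}
\end{center}

\subsection{Contribution}

The main theorem of \citet[Theorem~2]{yang2025} cannot be proved as printed, because it is false. We prove it for the same algorithm and model class with the best power of $H$ that is true.
\begin{itemize}
\item For general-sum Markov games, we bound the regret by $\tO(dHT/\alpha+\alpha dH^3)$ for every regularization coefficient $\alpha$ and every KL weight $\beta\ge0$ (Theorem~\ref{thm:mg}). The best $\alpha$ gives $\tO(dH^2\sqrt T)$. The printed rate holds, with the printed $\alpha$, when all values are at most $\sqrt H$.
\item Both terms of this bound are necessary already for $d=2$ (Theorem~\ref{thm:lower}). The printed $\alpha$ can incur regret $\Omega(H^{5/2}\sqrt T)$, and no $\alpha$ guarantees less than order $H^2\sqrt T$.
\item For zero-sum matrix games, we recover the $\tO(d\sqrt T)$ regret of \citet[Theorem~1]{yang2025} from the same lemma (Theorem~\ref{thm:matrix}).
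\end{itemize}

The simplification comes from the fact that transition probabilities are linear in the parameter. First, the total variation error under a policy is a \emph{seminorm} of the parameter error. This one quantity controls both the value error and the likelihood, so we run the potential argument on it directly, with no value features and no case split. Second, moving a parameter an $\epsilon$-fraction of the way toward any other keeps at least a $1-\epsilon$ fraction of every probability. One integral over the parameter set therefore replaces the nets and their discretization errors. The only tail bound used for Theorem~\ref{thm:mg} is Markov's inequality, applied once.

\subsection{Related work}

\paragraph{Value-biased estimation.}
The closest work is \citet{yang2025}, whose algorithm and regret decomposition we use. It builds on MEX \citep{liu2023mex}, which \citet{xiong2024} had extended to general-sum games in a different way. Those two analyses pair a uniform concentration bound with a decoupling or eluder coefficient \citep{zhong2022}. \citet{hung2023} study value-biased likelihood in discounted linear mixture MDPs and point out a connection with portfolio selection. They assume a lower bound on the nonzero transition probabilities. We know of no other analysis of \name{} and no earlier report of the error. Our second hard instance is a finite-time form of the closed-loop identification problem \citep{borkar1979}.

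\paragraph{Mixtures of likelihood ratios.}
Comparing an integral over a convex set with the integral over a shrunken copy is the argument of \citet{blum1999} for the universal portfolios of \citet{cover1991}. \citet{lee2024} use it to build confidence sequences. We apply it to the square root of the likelihood ratio, a standard tool in density estimation and model-based learning \citep{zhang2006,agarwal2022}.

\paragraph{Potential arguments.}
Our determinant computation is the elliptical potential argument \citep{abbasi2011}. We include the current vector in the matrix, as \citet{vovk2001} and \citet{azoury2001} do, which removes the need for truncation. \citet{liu2023omle} give related arguments for $\ell_1$ errors. The passage from values to total variation is the simulation lemma \citep{kearns2002}. We prove the versions of these tools that we need.

\subsection{Paper organization and notation}

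Section~\ref{sec:matrix} treats matrix games, Section~\ref{sec:markov} treats Markov games, and Section~\ref{sec:conclusion} lists what remains open. The proof of the main theorem consists of Appendices~\ref{app:lemma} and~\ref{app:mg}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|x\|_\Lambda^2=x^\top\Lambda x$ and $\TV(p,q)=\frac12\|p-q\|_1$. The closed convex hull of $X$ is $\overline{\mathrm{conv}}\,X$. The symbol $\tO$ hides logarithms of the problem parameters and of $1/\delta$. As in \citet{yang2025}, the optimizers called by the algorithms are assumed to exist. Ties may be broken by any measurable rule.

\section{Two-Player Zero-Sum Matrix Games}\label{sec:matrix}

\subsection{Problem setting}

Given $A\in\R^{m\times n}$, $\beta\ge0$ and reference strategies, the payoff of mixed strategies $(\mu,\nu)$ is
\[
f^{\mu,\nu}(A)=\mu^\top A\nu-\beta\,\KL(\mu\|\mu_{\mathsf{ref}})+\beta\,\KL(\nu\|\nu_{\mathsf{ref}}).
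\]
Their duality gap is $\mathsf{DualGap}_A(\mu,\nu)=\max_{\mu'}f^{\mu',\nu}(A)-\min_{\nu'}f^{\mu,\nu'}(A)$. The matrix is unknown, and a query of the entry $(i,j)$ returns $A(i,j)+\xi$. The regret is $\regret(T)=\sum_{t=1}^T\mathsf{DualGap}_A(\mu_t,\nu_t)$.

\subsection{The algorithm}

\name{} uses a class $\{A_\omega:\omega\in\Omega\}$, an initial $\omega_0\in\Omega$ and a coefficient $\alpha>0$. Round $t$ has four steps.
\begin{enumerate}
\item Let $(\mu_t,\nu_t)$ be a Nash equilibrium of $A_{\omega_{t-1}}$.
\item Let $\omega_t\in\Omega$ minimize the sum of squared errors of $A_\omega$ on past queries minus $\alpha\,\mathsf{DualGap}_{A_\omega}(\mu_t,\nu_t)$.
\item Let $\widetilde\mu_t$ and $\widetilde\nu_t$ be best responses to $\nu_t$ and $\mu_t$ in $A_{\omega_t}$.
\item Independently query one entry drawn from $\widetilde\mu_t\times\nu_t$ and one drawn from $\mu_t\times\widetilde\nu_t$.
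\end{enumerate}

\subsection{Theoretical guarantee}

\begin{asmp}[realizable linear payoffs]\label{as:matrix}
We have $A_\omega(i,j)=\phi(i,j)^\top\omega$ with $\|\phi(i,j)\|_2\le1$. Every $\omega\in\Omega$ satisfies $\|\omega\|_2\le\sqrt d$ and $\max_{i,j}|A_\omega(i,j)|\le B$, and $A=A_{\omega^\star}$ for some $\omega^\star\in\Omega$. The noise is i.i.d., and there is $\sigma>0$ with $\E e^{s\xi}\le e^{s^2\sigma^2/2}$ for all $s\in\R$.
\end{asmp}

\begin{thm}\label{thm:matrix}
Let Assumption~\ref{as:matrix} hold and put $c=4(B^2+\sigma^2)$. For any $\alpha>0$, $\beta\ge0$, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\regret(T)\le\frac{cT}{\alpha}\Big(d\log(6dT)+6\log\frac{8T}{\delta}\Big)+8\alpha d\log\Big(1+\frac{2T}{c}\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:matrix}. \citet{yang2025} take
\[
\alpha^2=\frac{T\,(\log(4T/\delta)+d\log(dT))}{d\log(1+(T/d)^{3/2})}.
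\]
If $T>d^2$, the logarithm in the denominator is of order $\log(dT)$. For fixed $B$ and $\sigma$ we then obtain $O\big(d\sqrt{T\log(dT)\log(8T/\delta)}\big)$, which is their bound. If $T\le d^2$, the regret is at most $4BT\le4Bd\sqrt T$, because the gap of $(\mu_t,\nu_t)$ vanishes for a matrix within $2B$ of $A$ entrywise.

\section{Multi-player General-sum Markov Games}\label{sec:markov}

\subsection{Problem setting}

\paragraph{Games and values.}
There are $N$ players, a finite state space $\gS$, joint actions $\va$, a horizon $H$ and an initial distribution $\rho$. The rewards $r_h^n(s,\va)\in[0,1]$ are known, and the kernels $\PP_h(s'|s,\va)$ are not. Under a model $f$ with kernels $\PP_{f,h}$, a joint Markov policy $\vpi$ has value
\[
V_{f,h,n}^{\vpi}(s)=\E_{\PP_f,\vpi}\bigg[\sum_{i=h}^H\Big(r_i^n(s_i,\va_i)-\beta\,\KL\big(\pi_i^n(\cdot|s_i)\,\|\,\pi^n_{\mathsf{ref},i}(\cdot|s_i)\big)\Big)\,\bigg|\,s_h=s\bigg]
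\]
for player $n$, where $\pi^n$ is that player's marginal. Let $V_{f,h,n}^{\star,\vpi^{-n}}$ be the largest value that player $n$ can obtain by acting independently while the others follow $\vpi^{-n}$. We omit $h$ when $h=1$, omit $f$ for the true model, and write $V(\rho)=\E_{s\sim\rho}V(s)$.

\paragraph{Equilibria and regret.}
A policy $\vpi$ is a coarse correlated equilibrium (CCE) of $f$ if $V_{f,n}^{\star,\vpi^{-n}}\le V_{f,n}^{\vpi}$ for all $n$. It is a Nash equilibrium (NE) if it is also a product policy. The regret is
\[
\regret(T)=\sum_{t=1}^T\mathsf{Gap}(\vpi_t),\qquad
\mathsf{Gap}(\vpi)=\frac1N\sum_{n=1}^N\Big(V_n^{\star,\vpi^{-n}}(\rho)-V_n^{\vpi}(\rho)\Big).
\]
When $\beta>0$, equilibria and best responses are understood to be such at every step and state, as backward induction produces them.\footnote{Some such convention is necessary. Otherwise $\vpi_1$ could pay an arbitrarily large KL penalty at a state that is reachable in the true game but not under $f_0$. The original proof uses $\|V\|_\infty\le H$ at this point. Nothing is needed when $\beta=0$.}

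\subsection{The algorithm}

\name{} uses a model class $\gF$, an initial $f_0\in\gF$ and a coefficient $\alpha>0$. Round $t$ has four steps.
\begin{enumerate}
\item Let $\vpi_t$ be a CCE or NE of $f_{t-1}$.
\item Let $f_t\in\gF$ minimize $\gL_t(f)-\alpha\sum_{n}V_{f,n}^{\star,\vpi_t^{-n}}(\rho)$.
\item For each $n$, let $\widetilde\pi_t^n$ be a best response to $\vpi_t^{-n}$ in $f_t$, and put $\tpi_{t,n}=\widetilde\pi_t^n\times\vpi_t^{-n}$.
\item Independently sample one trajectory from $\vpi_t$ and one from each $\tpi_{t,n}$. Denote their transitions $(s,\va,s')$ at step $h$ by $z_{t,h}$ and $z_{t,h}^n$.
\end{enumerate}
Writing $\PP_{f,h}(z)=\PP_{f,h}(s'|s,\va)$, the loss is
\[
\gL_t(f)=-\sum_{i<t}\sum_{h=1}^H\sum_{n=1}^N\Big(\log\PP_{f,h}(z_{i,h})+\log\PP_{f,h}(z_{i,h}^n)\Big).
\]
Thus the trajectory of $\vpi_i$ is counted once per player, as in \citet[Appendix~B.3]{yang2025}.

\subsection{Theoretical guarantee}

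\begin{asmp}[realizable linear mixture model]\label{as:mg}
The models in $\gF$ are $\PP_{f,h}(z)=\phi_h(z)^\top\theta_{f,h}$ with $(\theta_{f,h})_h\in\prod_h\Theta_h$, and they are all transition kernels. Each of the $d$ coordinates of $\phi_h$ is a transition kernel, $\|\phi_h(z)\|_2\le1$, and $\|\theta\|_2\le\sqrt d$ on $\Theta_h$. The true model $f^\star$, with parameters $\theta_h^\star$, belongs to $\gF$.
\end{asmp}

\paragraph{Regret guarantee.}
Let $R>0$ be an upper bound on all the values $V_{f,h,n}^{\vpi}(s)$. One can always take $R=H$. The following is our main theorem, proved in Appendix~\ref{app:mg}.

\begin{thm}\label{thm:mg}
Let Assumption~\ref{as:mg} hold. Take any $\alpha>0$, $\beta\ge0$, $T\ge1$ and $\delta\in(0,1)$, and put $\iota=d\log(1+T)+\log(1/\delta)+8$. For any $\rho$, $f_0$ and reference policy, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
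\regret(T)\le\frac{2HT\iota}{\alpha}+2\alpha HR^2d\log(1+dT).
\end{equation}
In particular, $\alpha=\frac1H\sqrt{T\iota/(d\log(1+dT))}$ gives $\regret(T)\le4H^2\sqrt{dT\iota\log(1+dT)}=\tO(dH^2\sqrt T)$.
\end{thm}

Hence some iterate has gap at most $\varepsilon$ after $\tO(Nd^2H^4/\varepsilon^2)$ trajectories.

\paragraph{Comparison with the original statement.}
\citet[Theorem~2]{yang2025} assert a regret of $\tO(d\sqrt{H^3T})$ for the coefficient
\[
\alpha_0=\sqrt{\frac{T\,\big(\log(HN/\delta)+d\log(d|\gS|T)\big)}{Hd\log\big(1+T^{3/2}H^2/\sqrt d\big)}}.
\]
For $T\ge d$ this is $\sqrt{T/H}$ up to logarithms, so \eqref{eq:main} gives $\tO\big(d\sqrt{H^3T}\,(1+R^2/H)\big)$. This is the asserted rate if $R\le\sqrt H$, and it is $\tO(dH^{5/2}\sqrt T)$ in general.

The discrepancy comes from the proof of their Lemma~9 (Appendix~B.3.2). There the square of $\sum_{s'}(p-q)(s')V(s')$ is bounded by $4\|V\|_\infty\TV(p,q)^2$, whereas H\"older's inequality gives $4\|V\|_\infty^2\TV(p,q)^2$. The next theorem, proved in Appendix~\ref{app:lower}, shows that no other argument can recover the lost factor.

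\begin{thm}\label{thm:lower}
Let $H$ be even, $T\ge1$, $\alpha>0$ and $k=\lceil\alpha\rceil$. There are two instances of Assumption~\ref{as:mg} with $N=1$, $\beta=0$, $d=2$ and $|\gS|=6$, each with an initial model $f_0$, on which \name{} satisfies, respectively,
\begin{enumerate}
\item[(i)] $\regret(T)\ge\frac H8\min\{T,\alpha H^2/32\}$ almost surely;
\item[(ii)] $\regret(T)\ge H(T-k-1)/(216k)$ with probability at least $1/11$.
\end{enumerate}
\end{thm}

\paragraph{The original statement fails.}
Let $T\ge H^3$. On these instances,
\[
\alpha_0^2\ge\frac TH\cdot\frac{\log(12T)}{\log(1+T^{3/2}H^2)}\ge\frac T{4H},
\]
so (i) gives $\regret(T)\ge H^{5/2}\sqrt T/512$ almost surely. At $T=H^3$ and $\delta=1/2$, the regret is at least $H^4/512$, while the asserted bound is $H^3\,\mathrm{polylog}(H)$. The same factor of $H$ appears at $T=H^j$ for every fixed $j\ge3$, so lower-order terms cannot explain it.

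\paragraph{Retuning cannot restore it.}
Let $T\ge H^2$. If $\alpha\ge\sqrt T/H$, then (i) gives regret at least $H^2\sqrt T/256$. Otherwise $k\le2\sqrt T/H$ and $T-k-1\ge T/4$, so (ii) gives at least $H^2\sqrt T/1728$ with constant probability. Up to logarithms, the dependence on $H$ and $T$ in Theorem~\ref{thm:mg} is therefore optimal for \name.

\section{Conclusion}\label{sec:conclusion}

One lemma about seminorms bounds the regret of \name{} in both matrix and episodic games, and it gives the right power of the horizon. Two questions remain. One is whether a different bonus-free objective attains $\tO(d\sqrt{H^3T})$. The other concerns the discounted rate in \citet[Theorem~3]{yang2025}. Its proof omits the same square, but our instances need a separate parameter at each step, so we neither prove nor refute that rate.

\appendix

\section{Proofs of Main Theorems}

\subsection{An auxiliary lemma}\label{app:lemma}

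In both applications, $u$ is a parameter error, $\ell_t(u)$ is its excess loss on the data of round $t$, and $\psi_t(u)$ is its prediction error under the policies of that round. The $\sigma$-field $\gG_{t-1}$ records everything that happens before the sampling in round $t$.

\begin{lm}\label{lm:main}
Let $K\subset\{u\in\R^d:\|u\|_2\le2\sqrt d\}$ be nonempty, compact and convex, and let $(\gG_t)$ be a filtration. For $t\in[T]$, let $\psi_t$ be a $\gG_{t-1}$-measurable seminorm on $\R^d$, and let $\ell_t:K\to(-\infty,\infty]$ be a $\gG_t$-measurable continuous function. Suppose that, for a constant $\kappa$, a possibly random $\epsilon\in(0,1/T]$, and all $t\in[T]$ and $u,v\in K$,
\begin{enumerate}
\item[(a)] $\psi_t\le1$ on $K$, and $\psi_t\le\kappa\|\cdot\|_2$ on $\R^d$;
\item[(b)] $\E[e^{-\ell_t(u)}\mid\gG_{t-1}]\le e^{-\psi_t(u)^2}$;
\item[(c)] $\ell_t((1-\epsilon)u+\epsilon v)\le\ell_t(u)+1/T$.
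\end{enumerate}
Put $L_t=\sum_{i<t}\ell_i$. There is a random variable $Z>0$ with $\E Z\le1$ such that, simultaneously for all $u_0,\dots,u_T\in K$ and $\eta>0$,
\[
\sum_{t=1}^T\Big(\eta\psi_t(u_t)+\eta\psi_t(u_{t-1})-L_t(u_t)\Big)
\le T\Big(\log Z+d\log\frac1\epsilon+8\Big)+\eta^2d\log(1+4\kappa^2T).
\]
\end{lm}

\noindent\emph{Proof.} Put $S_t=\sum_{1\le i<t}\psi_i^2$, so that $S_0=S_1=0$.

\paragraph{Step 1: averaging over $K$.}
Let $\lambda$ be the uniform probability measure on $K$ within its affine hull, and define
\[
Z_t=\int_K e^{S_t-L_t}\,d\lambda,\qquad Z=\frac1T\sum_{t=1}^TZ_t.
\]
By (b), iterated conditioning and Tonelli's theorem, $\E Z_t\le1$. Also $Z_1=1$, so $Z>0$.

Fix $u\in K$. The set $(1-\epsilon)u+\epsilon K\subset K$ has measure $\epsilon^{\dim K}\ge\epsilon^d$. At each of its points $w$, the triangle inequality and (a) give $|\psi_i(w)-\psi_i(u)|\le2\epsilon$, hence $\psi_i(w)^2\ge\psi_i(u)^2-4/T$. Together with (c), this yields $Z_t\ge\epsilon^d\exp(S_t(u)-L_t(u)-5)$. Take $u=u_t$, take logarithms, and sum over $t$. By concavity of the logarithm,
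\begin{equation}\label{eq:average}
\sum_{t=1}^T\big(S_t(u_t)-L_t(u_t)\big)\le T\Big(\log Z+d\log\frac1\epsilon+5\Big).
\end{equation}

\paragraph{Step 2: telescoping a determinant.}
Fix $v_1,\dots,v_T\in K$, and let $x_t$ be a subgradient of $\psi_t$ at $v_t$. Since $\psi_t$ is a seminorm, $\langle x_t,v_t\rangle=\psi_t(v_t)$ and $|\langle x_t,\cdot\rangle|\le\psi_t$. In particular $\|x_t\|_2\le\kappa$. With $\Lambda_t=\frac1{4d}I+\sum_{i\le t}x_ix_i^\top$, we have
\[
\|v_t\|_{\Lambda_t}^2\le1+S_{t+1}(v_t),\qquad
\|x_t\|_{\Lambda_t^{-1}}^2=1-\frac{\det\Lambda_{t-1}}{\det\Lambda_t}\le\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}}.
\]
The logarithms sum to $\log\det(4d\Lambda_T)$, which is at most $d\log(1+4\kappa^2T)$ by the AM--GM inequality for the eigenvalues. Summing $2\eta\langle x_t,v_t\rangle\le\|v_t\|_{\Lambda_t}^2+\eta^2\|x_t\|_{\Lambda_t^{-1}}^2$ therefore gives
\begin{equation}\label{eq:potential}
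2\eta\sum_{t=1}^T\psi_t(v_t)\le T+\sum_{t=1}^TS_{t+1}(v_t)+\eta^2d\log(1+4\kappa^2T).
\end{equation}

\paragraph{Step 3: adding the bounds.}
By (a), $S_{t+1}(u_t)\le S_t(u_t)+1$ and $S_{t+1}(u_{t-1})\le S_{t-1}(u_{t-1})+2$. So for either choice $v_t=u_t$ or $v_t=u_{t-1}$, we have $\sum_tS_{t+1}(v_t)\le2T+\sum_tS_t(u_t)$. Average \eqref{eq:potential} over these two choices and add \eqref{eq:average}. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

\paragraph{Step 1: checking the hypotheses.}
Let $K=\overline{\mathrm{conv}}\,\Omega-\omega^\star$ and $u_t=\omega_t-\omega^\star$. Write $g=\phi(i,j)^\top u$, so that $|g|\le2B$ on $K$. Define
\[
\ell_t(u)=\frac1c\sum(g^2-2\xi g),\qquad
\psi_t(u)^2=\frac1{4c}\Big(\E_{\widetilde\mu_t\times\nu_t}[g^2]+\E_{\mu_t\times\widetilde\nu_t}[g^2]\Big),
\]
where the sum is over the two queries of round $t$. Then (a) holds with $\kappa^2=1/(2c)$. For one query,
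\[
\E_\xi\, e^{-(g^2-2\xi g)/c}\le e^{-g^2/(2c)}\le1-\frac{g^2}{4c},
\]
because $c\ge4\sigma^2$ and $g^2\le c$. Averaging over the two independent queries gives (b).

Let $\bar\xi$ be the largest $|\xi|$ among the $2T$ queries. Passing from $u$ to $(1-\epsilon)u+\epsilon v$ changes $g$ by at most $4B\epsilon$. It thus changes $\ell_t$ by at most $8B\epsilon(4B+2\bar\xi)/c\le\epsilon(8+2\bar\xi/\sigma)$. So (c) holds with $1/\epsilon=T(8+2\bar\xi/\sigma)$.

\paragraph{Step 2: bounding the gap.}
Put $G_t(\omega)=f^{\widetilde\mu_t,\nu_t}(A_\omega)-f^{\mu_t,\widetilde\nu_t}(A_\omega)$. The equilibrium property gives $G_t(\omega_{t-1})\le0$, and Cauchy--Schwarz gives $G_t(\omega_t)-G_t(\omega_{t-1})\le\sqrt{8c}\,\psi_t(u_t-u_{t-1})$. Comparing $\omega_t$ with $\omega^\star$ in the model update,
\[
\alpha\,\mathsf{DualGap}_A(\mu_t,\nu_t)\le\alpha G_t(\omega_t)-cL_t(u_t)
\le c\big(\eta\psi_t(u_t)+\eta\psi_t(u_{t-1})-L_t(u_t)\big),\qquad \eta=\alpha\sqrt{8/c}.
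\]

\paragraph{Step 3: summing over rounds.}
Put $b=\log(8T/\delta)\ge2$. By Markov's inequality and the sub-Gaussian tail bound, with probability at least $1-\delta$ we have both $Z\le2/\delta$ and $\bar\xi\le\sigma\sqrt{2b}$. Then $1/\epsilon\le6Tb$. Since $d\log(b/d)\le b$, it follows that $\log Z+d\log(1/\epsilon)+8\le d\log(6dT)+6b$. Sum Step~2 over $t$ and apply Lemma~\ref{lm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:mg}}\label{app:mg}

Let $d_h^\vpi$ be the law of $(s_h,\va_h)$ under $\vpi$ in the true game. Put $u_{t,h}=\theta_{f_t,h}-\theta_h^\star$, and define the seminorm
\[
|u|_{\vpi,h}=\frac12\,\E_{(s,\va)\sim d_h^\vpi}\sum_{s'}\big|\phi_h(s,\va,s')^\top u\big|.
\]

\paragraph{Step 1: checking the hypotheses.}
Fix $n$ and $h$, and let $K=\overline{\mathrm{conv}}\,\Theta_h-\theta_h^\star$. For $u\in K$, the function $P_u=\phi_h^\top(\theta_h^\star+u)$ is a transition kernel, and $P_0$ is the true one. Define
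\[
\ell_t^{n,h}(u)=\frac12\log\frac{P_0(z_{t,h})\,P_0(z_{t,h}^n)}{P_u(z_{t,h})\,P_u(z_{t,h}^n)},\qquad
\psi_t^{n,h}(u)=\sqrt{\tfrac12|u|_{\vpi_t,h}^2+\tfrac12|u|_{\tpi_{t,n},h}^2}\,.
\]

(a) On $K$, the number $|u|_{\vpi,h}$ equals $\TV(p,q)\le1$, where $p=d_h^\vpi\otimes P_0$ and $q=d_h^\vpi\otimes P_u$ are laws of a transition. The coordinates of $\phi_h$ are kernels, so $|u|_{\vpi,h}\le\frac12\|u\|_1$ on $\R^d$. We may take $\kappa=\sqrt d/2$.

(b) Let $\varrho=\E_p\sqrt{q/p}=\sum\sqrt{pq}$. Cauchy--Schwarz gives Le~Cam's inequality
\[
\TV(p,q)^2=\frac14\Big(\sum|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)\Big)^2\le1-\varrho^2,
\]
so $\varrho\le\exp(-\frac12|u|_{\vpi,h}^2)$. Multiply these bounds for the two conditionally independent transitions.

(c) We have $P_{(1-\epsilon)u+\epsilon v}\ge(1-\epsilon)P_u$. For $\epsilon=1/(T+1)$, the loss thus increases by at most $\log(1+1/T)\le1/T$.

\paragraph{Step 2: bounding the value errors.}
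Fix a player $n$, and write the Bellman operator as
\[
(\gT_{f,h}^\vpi W)(s)=\E_{\va\sim\vpi_h(\cdot|s),\,s'\sim\PP_{f,h}(\cdot|s,\va)}\big[r_h^n(s,\va)+W(s')\big]-\beta\,\KL\big(\pi_h^n(\cdot|s)\,\|\,\pi_{\mathsf{ref},h}^n(\cdot|s)\big).
\]
For $W_1,\dots,W_H:\gS\to[0,R]$ and $W_{H+1}=0$, telescoping along a true trajectory gives
\[
W_1(\rho)-V_n^\vpi(\rho)=\sum_{h=1}^H\E_{d_h^\vpi}\big[W_h-\gT_{f^\star,h}^\vpi W_{h+1}\big].
\]
Replacing $\gT_{f^\star,h}^\vpi$ by $\gT_{f,h}^\vpi$ changes the right side by at most $R\sum_h|\theta_{f,h}-\theta_h^\star|_{\vpi,h}$. After this replacement, the summands vanish if $W_h=V_{f,h,n}^\vpi$. They are nonnegative if $W_h=V_{f,h,n}^{\star,\vpi^{-n}}$ and player $n$ acts independently in $\vpi$. Writing $\tpi=\tpi_{t,n}$, we obtain
\begin{align*}
V_{f_t,n}^{\tpi}(\rho)-V_n^{\tpi}(\rho)&\le R\sum\nolimits_h|u_{t,h}|_{\tpi,h},\\
V_n^{\tpi}(\rho)-V_{f_{t-1},n}^{\star,\vpi_t^{-n}}(\rho)&\le R\sum\nolimits_h|u_{t-1,h}|_{\tpi,h},\\
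V_{f_{t-1},n}^{\vpi_t}(\rho)-V_n^{\vpi_t}(\rho)&\le R\sum\nolimits_h|u_{t-1,h}|_{\vpi_t,h}.
\end{align*}
The three model values used as $W$ do lie in $[0,R]$. This is immediate for $\beta=0$. For $\beta>0$, each is at least a best-response value, which is nonnegative because the player can follow the reference policy.

Now add the three inequalities. The policy $\vpi_t$ is an equilibrium of $f_{t-1}$, the policy $\widetilde\pi_t^n$ is a best response in $f_t$, and $|u|_{\vpi_t,h}+|u|_{\tpi,h}\le2\psi_t^{n,h}(u)$. Therefore
\begin{equation}\label{eq:value}
V_{f_t,n}^{\star,\vpi_t^{-n}}(\rho)-V_n^{\vpi_t}(\rho)\le2R\sum_{h=1}^H\Big(\psi_t^{n,h}(u_{t,h})+\psi_t^{n,h}(u_{t-1,h})\Big).
\end{equation}

\paragraph{Step 3: summing over rounds.}
With $L_t^{n,h}=\sum_{i<t}\ell_i^{n,h}$, we have $\gL_t(f_t)-\gL_t(f^\star)=2\sum_{n,h}L_t^{n,h}(u_{t,h})$. Compare $f_t$ with $f^\star$ in the model update, and then use \eqref{eq:value}:
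\begin{align*}
\alpha N\,\mathsf{Gap}(\vpi_t)
&\le\alpha\sum_n\Big(V_{f_t,n}^{\star,\vpi_t^{-n}}(\rho)-V_n^{\vpi_t}(\rho)\Big)-\big(\gL_t(f_t)-\gL_t(f^\star)\big)\\
&\le2\sum_{n,h}\Big(\alpha R\,\psi_t^{n,h}(u_{t,h})+\alpha R\,\psi_t^{n,h}(u_{t-1,h})-L_t^{n,h}(u_{t,h})\Big).
\end{align*}
Sum over $t$, and apply Lemma~\ref{lm:main} with $\eta=\alpha R$ to each pair $(n,h)$. Let $\bar Z$ be the average of the $NH$ resulting variables $Z$. By concavity of the logarithm,
\[
\alpha N\,\regret(T)\le2NH\Big(T\big(\log\bar Z+d\log(1+T)+8\big)+\alpha^2R^2d\log(1+dT)\Big).
\]
Since $\E\bar Z\le1$, Markov's inequality gives $\bar Z\le1/\delta$ with probability at least $1-\delta$. This proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $H=2m$. Both instances have three positions $\mathsf o,\mathsf g,\mathsf b$ and start at $\mathsf o$. At designated steps, a player at $\mathsf o$ may \emph{wait} there or \emph{gamble}. A gamble at step $h$ is won, and leads to $\mathsf g$, with probability $p_h$. Otherwise it is lost and leads to $\mathsf b$. All other moves are deterministic.

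This is a linear mixture with $\theta_h=(p_h,1-p_h)$, whose two base kernels always win and always lose. At the other steps, $\Theta_h$ is a single point. A state consists of a position and an irrelevant fair bit, redrawn at each step. All base probabilities are then at most $1/2$, so $\|\phi_h\|_2\le1$. As $N=1$, the model update minimizes $\gL_t(f)-\alpha V_f^\star(\rho)$. Round $t$ runs one optimal policy of $f_{t-1}$ and one of $f_t$.

\paragraph{Instance (i): too much exploration.}
Gambles are offered at steps $1,\dots,m$, which pay nothing, and the position changes only through a gamble. Each of the last $m$ steps pays $1$ at $\mathsf g$, $0$ at $\mathsf b$ and $1/4$ at $\mathsf o$. The class allows $p_h\in\{0,1/2\}$, and the truth is $p_h=0$ for all $h$. Take any $f_0\ne f^\star$.

The true optimal value is $m/4$. Every $f\ne f^\star$ has optimal value $m/2$, and its optimal policies gamble with probability one, so their true value is $0$. Thus $\mathsf{Gap}(\vpi_{t+1})=m/4$ whenever $f_t\ne f^\star$.

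A trajectory contains at most one gamble. Before round $t$, some step has therefore seen at most $2(t-1)/m$ gambles. Starting from $f^\star$ and raising that step's $p_h$ to $1/2$ adds at most $2(t-1)(\log2)/m$ to $\gL_t$, and adds $\alpha m/4$ to $\alpha V_f^\star(\rho)$. Hence $f_t\ne f^\star$ for all $t\le\alpha m^2/8$. It follows that $\regret(T)\ge\frac m4\min\{T,\alpha m^2/8\}$, which is (i).

\paragraph{Instance (ii): too little exploration.}
We may assume $T>k+1$. Put $q=1/(9k)$. Gambles are offered at the odd steps, which pay nothing. Each even step pays $1$ at $\mathsf g$, $0$ at $\mathsf b$ and $1-2q$ at $\mathsf o$, and returns the player to $\mathsf o$. The class allows $p_h\in\{1-q,1-3q\}$, the truth is $p_h=1-q$, and $f_0=f^\star$.

An optimal policy of a model gambles at step $h$ exactly when $p_h=1-q$, and the model update separates over the odd steps. Suppose step $h$ has seen $w$ wins and $l$ losses. The objective at $p_h=1-3q$ minus the objective at $p_h=1-q$ is
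\[
w\log\frac{1-q}{1-3q}-l\log3+\alpha q.
\]
This is positive if $l=0$. The first logarithm is at most $3q$, so if $l\ge1$ and $w\le2k$, the difference is at most $7kq-\log3<0$.

Each round therefore makes two gambles at step $h$ until the first loss. That loss occurs in a round $\tau\le k$ with probability $1-(1-q)^{2k}\ge1-e^{-2/9}>1/6$. In that event $f_{\tau+1}$ selects $1-3q$, and only $\vpi_{\tau+1}$ gambles once more at this step. The counts still satisfy $l\ge1$ and $w\le2k$, so they never change again. Every $\vpi_t$ with $t\ge k+2$ then waits at step $h$ and forgoes value $q$.

The fraction of odd steps at which this happens lies in $[0,1]$ and has mean at least $1/6$. It is therefore at least $1/12$ with probability at least $1/11$. In that case $\regret(T)\ge qm(T-k-1)/12$, which is (ii). \qed

\end{document}
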